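# Simultaneous adaptive estimation of weighted sub-densities in competing risks by wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator of the joint density of a failure time and its cause also estimates every weighted sum of the sub-densities, and such a sum can be much smoother than its terms. We ask whether one estimator can attain, for all weights at once, the minimax rate for the unknown smoothness of the sum. The number of causes is fixed and the failure time has a bounded density on $[0,1]$. Under the $\mathbb L_2$ risk the answer is yes: a wavelet estimator with no threshold does so over the Besov balls with $p\ge1$ and $s>(1/p-1/2)_+$. Term-by-term rules and rules based on short fixed blocks cannot. Under the $\mathbb L_q$ risk with $2<q<\infty$, it is possible over the Hölder balls of smoothness $s\in(0,S]$ if and only if $S\le 1/(\sqrt{q/2}-1)$. The same limit applies to every infinite set of normalized weights, while there is no limit for a finite set.

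**Key words and phrases:** Continuous-discrete density, competing risks, wavelets, simultaneous adaptation, Auerbach basis.

## 1 Introduction

Data made of a continuous measurement and a label are common in survival analysis and reliability. The basic example is a failure time $T$ recorded with its cause $\delta\in\{1,\dots,m\}$. The joint density is then a list of sub-densities $f(\cdot,1),\dots,f(\cdot,m)$. Minimax results for such mixed densities can be found in Efromovich (2011) and Norets and Pelenis (2022).

Wavelets provide adaptive density estimators, by term-by-term thresholding (Donoho *et al.* (1996)), by thresholding whole levels (Kerkyacharian *et al.* (1996)) or by thresholding blocks (Hall *et al.* (1998)). Chesneau, Dewan and Doosti (2011) brought them to competing risks. They extend $f$ to a step function in the label and threshold its two dimensional wavelet coefficients. Hu *et al.* (2018) studied this construction under other integrated risks.

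Each of these two dimensional coefficients is a one dimensional coefficient of a weighted sum
$$f_a=\sum_{v=1}^m a_vf(\cdot,v),$$
with weights dictated by the wavelet. The weights that matter to a user are different. They describe groups of causes, comparisons or costs, and they are often chosen after the estimate has been reported. The smoothness of $f_a$ depends on $a$. For instance, if $f(\cdot,1)=1/2+w$ and $f(\cdot,2)=1/2-w$, the sum is constant however rough $w$ is. One could smooth each $f_a$ separately, but the resulting curves would not add up. This leads to our question: *is there one estimator $\hat f$ such that every $\sum_v a_v\hat f(\cdot,v)$ converges at the optimal rate for the smoothness of $f_a$?*

The closest work that we know is Matsuda (2022). In a Gaussian sequence model, he showed that a blockwise Efron–Morris estimator is sharply adaptive over Sobolev classes for all linear combinations of the components. His loss is quadratic and his oracle is linear on fixed blocks, so the result covers neither Besov balls with $p<2$ nor other losses. Aminghafari *et al.* (2006) combine wavelet denoising with principal components. Conflicts between two requirements on one estimator, of a different kind from ours, appear in Brown and Low (1996) and Cai *et al.* (2007).

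In this paper $m$ is fixed and $T$ has a bounded density on $[0,1]$. Under the $\mathbb L_2$ risk we answer the question positively over Besov balls with $p\ge1$ and $s>(1/p-1/2)_+$, with no logarithmic loss. Under the $\mathbb L_q$ risk with $2<q<\infty$, we find a critical Hölder smoothness
$$s_q=\frac{1}{\sqrt{q/2}-1}.$$
Simultaneous adaptation over $(0,S]$ is possible exactly when $S\le s_q$ or the set of normalized weights is finite. We also construct a one-parameter family of estimators such that any estimator is matched, up to constants, by one member of the family on all Besov balls with $s>1/p$ and $p(2s+1)>q$.

Section 2 describes the model and Section 3 the wavelets. The estimators are built in Section 4 and the results are stated in Section 5. The proofs are in Section 6, and an appendix recalls two inequalities.

## 2 Competing risks

Let $f(\cdot,v)$ be the density of the measure $P(T\in\cdot\,,\delta=v)$, so that $g=\sum_vf(\cdot,v)$ is the density of $T$. We observe $2n$ independent copies $(T_i,\delta_i)$ of $(T,\delta)$. Our assumptions are as follows.

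- The number of causes $m\ge2$ is fixed, and $T$ takes its values in $[0,1]$.
- We have $g\le G$ for a fixed constant $G\ge2$.

We call $\mathcal F$ the class of these joint densities. No smoothness of the individual sub-densities is assumed.

Let $|\cdot|$ be the Euclidean norm of $\mathbb R^m$ and $\mathbb S$ its unit sphere. We normalize weights so that $a\in\mathbb S$, which gives $|f_a|\le G$. For any real valued estimator $\tilde f$ of $f$, put $\tilde f_a=\sum_va_v\tilde f(\cdot,v)$.

Fix $q\in[2,\infty)$. For a class of functions $\mathcal B$ and a nonempty set $\mathcal A\subseteq\mathbb S$, define
$$R_n(\tilde f,\mathcal B,\mathcal A)=\sup\left\{E_f\|\tilde f_a-f_a\|_q:\ a\in\mathcal A,\ f\in\mathcal F,\ f_a\in\mathcal B\right\}.$$
We write $R_n(\tilde f,\mathcal B)$ when $\mathcal A=\mathbb S$. Throughout, $\|\cdot\|_q$ is the $\mathbb L_q([0,1])$ norm of a function or the $\ell_q$ norm of a vector.

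## 3 Wavelets and Besov balls

We use an orthonormal wavelet basis of $\mathbb L_2([0,1])$ as in Cohen *et al.* (1993). Each level $j\ge\tau$ has $2^j$ wavelets $\psi_{j,k}$, all with zero integral. The $2^\tau$ father wavelets are denoted by $\psi_{\tau-1,k}$. We have
$$\Big\|\sum_kx_k\psi_{j,k}\Big\|_\mu\le C2^{j(1/2-1/\mu)}\|x\|_\mu,\qquad 1\le\mu\le\infty.\tag{3.1}$$

Let $s,M>0$ and $1\le p,r\le\infty$. A function with coefficient vectors $\beta_j$ belongs to $\mathbf B^s_{p,r}(M)$ if the sequence $(2^{j(s+1/2-1/p)}\|\beta_j\|_p)_{j\ge\tau}$ has $\ell_r$ norm at most $M$. For regular enough wavelets this is the usual Besov condition. We write $\mathbf H^s(M)=\mathbf B^s_{\infty,\infty}(M)$ for the Hölder ball. The class $\mathcal C$ of constant functions is contained in all these balls.

Set
$$\varepsilon_n(s)=n^{-s/(2s+1)},\qquad \gamma=\frac12-\frac1q,\qquad s'=s-\frac1p+\frac1q.$$
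Our benchmark is the classical lower bound
$$R_n(\tilde f,\mathbf B^s_{p,r}(M),\{a\})\ge c\,\varepsilon_n(s),\tag{3.2}$$
valid for every estimator and every single $a\in\mathbb S$. Its proof is recalled in Section 6.

## 4 Estimators

Assume $n\ge2^\tau$ and define $J_1$ by $2^{J_1}\le n<2^{J_1+1}$. Let $\Theta_j$ and $Y_j$ be the matrices with entries
$$\Theta_j(k,v)=\int_0^1f(t,v)\psi_{j,k}(t)dt,\qquad Y_j(k,v)=\frac1n\sum_{i=1}^n\psi_{j,k}(T_i)\mathbf 1_{\{\delta_i=v\}}.$$
Let $Y_j'$ be defined like $Y_j$ from the other $n$ observations. The coefficient vector of $f_a$ at level $j$ is $\Theta_ja$. Let $z_j$ be the vector of the Euclidean norms of the rows of $Y_j-\Theta_j$.

**Lemma 4.1** *Let $2\le\mu<\infty$ and $\tau-1\le j\le J_1$. For every $f\in\mathcal F$ and every deterministic vector $x$,*
$$\left(E|x^\top(Y_j-\Theta_j)|^\mu\right)^{1/\mu}\le Cn^{-1/2}\|x\|_2,\qquad \left(E\|z_j\|_\mu^\mu\right)^{1/\mu}\le C2^{j/\mu}n^{-1/2}.$$

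We shall project $Y_j'$ on a space of small dimension built from $Y_j$. This is the principle of linear aggregation (Nemirovski (2000), Rigollet and Tsybakov (2007)). The difficulty is that one space has to serve all the weights. It is handled by three deterministic lemmas. In the first two, $Y$ and $\Theta$ are arbitrary $N\times m$ matrices and $z$ is the vector of the row norms of $Y-\Theta$. We write $y^*_i$ for the $i$th largest absolute entry of a vector $y$.

**Sorting.** A *spanner* of a finite family of rows of rank $d$ is a subfamily of $d$ rows of maximal $d$ dimensional volume, or any one row if $d=0$. These are the barycentric spanners of Awerbuch and Kleinberg (2008). To *sort* the rows of $Y$, list a spanner, remove it, and repeat until no row is left. A similar peeling is used for coresets by Agarwal *et al.* (2008). Let $\pi(i)$ be the index of the row in position $i$. Let $y^{[\ell]}$ be $y$ with all entries other than $\pi(1),\dots,\pi(\ell)$ set to zero.

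**Lemma 4.2** *For all $a\in\mathbb S$ and $i\le N$,*
$$|(Ya)_{\pi(i)}|\le m\,(Ya)^*_{\lceil i/m\rceil}.\tag{4.1}$$
*Moreover, for $1\le p\le q\le\mu<\infty$ and $1\le\ell\le N$,*
$$\|\Theta a-(Ya)^{[\ell]}\|_q\le C\left(\ell^{1/q-1/p}\|\Theta a\|_p+\ell^{1/q-1/\mu}\|z\|_\mu\right).\tag{4.2}$$

**Flattening.** Let $K\ge1$ be an integer. If $mK\ge N$, set $Y^{(K)}=0$. Otherwise take a spanner of the rows in positions larger than $mK$, and extend it to a list of $m$ rows by repetition. Then $Y^{(K)}$ is obtained from $Y$ by overwriting the rows in the first $mK$ positions with $K$ copies of this list.

**Lemma 4.3** *Every $y$ in the column space of $Y^{(K)}$ satisfies $\|y\|_\infty\le mK^{-1/q}\|y\|_q$. For all $a\in\mathbb S$,*
$$\|\Theta a-Y^{(K)}a\|_q\le C\left(\|z\|_q+K^{1/q}\|\Theta a\|_\infty\right).$$

**Projecting.** Let $V\subseteq\mathbb R^N$ be a subspace of dimension $d\le m$. Choose $e_1,\dots,e_d$ of maximal volume in the $\ell_q$ unit ball of $V$; this is the classical Auerbach basis. With operations taken entrywise, put
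$$e_i^\sharp=\operatorname{sign}(e_i)|e_i|^{q-1},\qquad P_Vx=\sum_{i=1}^d\langle e_i^\sharp,x\rangle e_i.$$
For $q=2$ this is the orthogonal projection. All ties are broken lexicographically.

**Lemma 4.4** *The map $P_V$ is a projection onto $V$, and*
$$\|P_Vx\|_q\le m\|x\|_q,\qquad \|e_i^\sharp\|_2\le\|e_i\|_\infty^{q/2-1}\le1.$$

All our estimators have the form
$$\hat f(t,v)=\sum_{j=\tau-1}^{J_1}\sum_k\hat\Theta_j(k,v)\psi_{j,k}(t),\qquad \hat\Theta_{\tau-1}=Y_{\tau-1}.$$
For $j\ge\tau$ and an integer $0\le b\le j$, cut the sorted rows of $Y_j$ after positions $1,2,4,\dots,2^b$. This gives at most $b+2$ blocks. For each block, let $V$ be the column space of the matrix obtained from $Y_j$ by setting the rows outside the block to zero. Let $Q_{j,b}$ be the sum of the corresponding maps $P_V$.

For $q=2$, the *sorted block estimator* $\hat f^S$ is defined by
$$\hat\Theta_j=Q_{j,j}Y_j'.\tag{4.3}$$
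In each block, it regresses the coefficients of the second half of the sample on those of the first half. It has no tuning constant.

For $q>2$ and an integer $J_0\in[\tau,J_1]$, the *flattened estimator* $\hat f^F$ is defined by
$$\hat\Theta_j=\begin{cases}Q_{j,b_j}Y_j',&\tau\le j<J_0,\\ P_{V_j}Y_j',&J_0\le j\le J_1,\end{cases}\tag{4.4}$$
where $V_j$ is the column space of $Y_j^{(K_j)}$ and
$$b_j=\min\left(j,(J_0-j)^2\right),\qquad K_j=\left\lceil2^{j-J_0}(1+j-J_0)^{2/\gamma}\right\rceil.$$

For a finite set $\mathcal A$ we use a version of the level thresholding of Kerkyacharian *et al.* (1996). Let $\lambda_j=\kappa2^{j/q}n^{-1/2}$ and $\mathcal A_j=\{a\in\mathcal A:\|Y_ja\|_q\le\lambda_j\}$. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^m$ onto the span of $\mathcal A_j$. The estimator $\hat f^{\mathcal A}$ is defined by
$$\hat\Theta_j=Y_j(\mathrm{Id}-\Pi_j).\tag{4.5}$$

## 5 Results

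### 5.1 Theoretical results

In Theorems 5.1 and 5.2, $\sup_a$ is taken over all $a\in\mathbb S$ such that $f_a\in\mathbf B^s_{p,r}(M)$, and is zero if there is none. The supremum is inside the expectation, so the weights may be chosen among these after seeing the data.

**Theorem 5.1 (Upper bound for $\hat f^S$)** *Let $p,r\ge1$ and $s>(1/p-1/2)_+$. There exists $C>0$ such that, for all $f\in\mathcal F$,*
$$E\Big(\sup_a\|\hat f^S_a-f_a\|_2^2\Big)\le Cn^{-2s/(2s+1)}.$$

By (3.2) this rate is optimal even for one weight vector fixed in advance.

The usual procedures do not have this property. Call $\tilde f$ *$L$-local* if, for each $j\ge\tau$ and $k$, the coefficients $\int\tilde f(t,v)\psi_{j,k}(t)dt$, $v=1,\dots,m$, depend only on the observations whose $T_i$ lies in a deterministic interval of length at most $L2^{-j}$. The hard thresholding estimator of Chesneau, Dewan and Doosti (2011), built on the same wavelets in $t$, is local with $L$ bounded. Rules with deterministic thresholds on consecutive blocks of polylogarithmic length are local with $L=n^{o(1)}$, however they combine the causes.

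**Proposition 5.1 (Lower bound for local rules)** *Let $q=2$ and let $\tilde f$ be $L$-local with $L=n^{o(1)}$. If $R_n(\tilde f,\mathbf H^s(M))\le n^{-s/(2s+1)+o(1)}$ for some $s,M>0$, then*
$$R_n(\tilde f,\mathcal C)\ge n^{-s/(2s+1)-o(1)}.$$

Thus a local rule which is nearly optimal for rough sums estimates some constant sum at the rough rate. We now turn to $q>2$.

**Theorem 5.2 (Upper bound for $\hat f^F$)** *Let $2<q<\infty$ and suppose that*
$$p,r\ge1,\qquad s>1/p,\qquad p(2s+1)>q.\tag{5.1}$$
*There exists $C>0$ such that, for all $f\in\mathcal F$ and $J_0\in[\tau,J_1]$,*
$$\Big(E\sup_a\|\hat f^F_a-f_a\|_q^q\Big)^{1/q}\le C\left(\varepsilon_n(s)+2^{-J_0s'}+n^{-1/2}2^{J_0\gamma}\right).$$

No estimator escapes the trade-off between the last two terms.

**Theorem 5.3 (Optimality of the family $\hat f^F$)** *Let $2<q<\infty$.*

*(i) Under (5.1), there exists $c>0$ such that, for every $n$, every estimator $\tilde f$ and every $j\ge\tau$,*
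$$2^{js'}R_n(\tilde f,\mathbf B^s_{p,r}(M))+n^{1/2}2^{-j\gamma}R_n(\tilde f,\mathcal C)\ge c.\tag{5.2}$$

*(ii) For every $n$ and every estimator $\tilde f$, there exists $J_0\in[\tau,J_1]$ such that*
$$R_n(\hat f^F,\mathbf B^s_{p,r}(M))\le C\,R_n(\tilde f,\mathbf B^s_{p,r}(M))$$
*for all $M>0$ and all $(s,p,r)$ satisfying (5.1). Here $C$ depends on the ball, but not on $n$ or $\tilde f$.*

**Theorem 5.4 (The critical smoothness)** *Let $2<q<\infty$, $s_0=(2q)^{-1/2}$ and $\nu=(1+\sqrt{2/q})^{-2}$.*

*(i) If $J_0=\max(\tau,\lfloor\nu\log_2n\rfloor)$, then for all $s,M>0$,*
$$R_n(\hat f^F,\mathbf H^s(M))\le C\varepsilon_n(\min(s,s_q)).$$

*(ii) Let $\mathcal A\subseteq\mathbb S$ be infinite. If a sequence of estimators satisfies $R_n(\tilde f,\mathbf H^{s_0}(M),\mathcal A)=O(\varepsilon_n(s_0))$ for some $M>0$, then*
$$\limsup_{n\to\infty}\frac{R_n(\tilde f,\mathcal C,\mathcal A)}{\varepsilon_n(s_q)}>0.$$
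*For $\mathcal A=\mathbb S$ this holds with $\liminf$.*

*(iii) Let $\mathcal A$ be finite and let $\kappa$ be large enough in terms of $G$, $m$, $q$ and the basis. Then for all $s,M>0$,*
$$R_n(\hat f^{\mathcal A},\mathbf H^s(M),\mathcal A)\le C\varepsilon_n(s).$$

*Consequently, estimators with $R_n(\tilde f,\mathbf H^s(M),\mathcal A)=O(\varepsilon_n(s))$ for all $s\in(0,S]$ and $M>0$ exist if and only if $\mathcal A$ is finite or $S\le s_q$.*

The limiting rate is $\varepsilon_n(s_q)=n^{-1/(1+\sqrt{q/2})}$. We have not treated $q=\infty$, the zone $p(2s+1)\le q$, or a growing number of causes. Like other wavelet estimators, ours may take negative values.

### 5.2 An example

The following informal computation shows where the limit comes from. Take $q=8$, so that $s_0=1/4$, $\nu=4/9$ and $s_q=1$. Suppose that the sub-densities are constant except for one common oscillation, of width $n^{-4/9}$ and height a large multiple of $n^{-1/9}$.

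Its $\mathbb L_8$ norm is a large multiple of $n^{-1/6}=\varepsilon_n(1/4)$, so an adaptive estimator has to retain it. Its $\mathbb L_2$ norm is of order $n^{-1/3}$, so the proportions in which the causes share it can be learnt only to within $n^{-1/2}/n^{-1/3}=n^{-1/6}$. A weighted sum in which the true oscillation cancels therefore inherits an error of order $n^{-1/6}n^{-1/6}=\varepsilon_n(1)$. Under the $\mathbb L_8$ risk, simultaneous adaptation stops at smoothness one.

## 6 Proofs

**Notations.** The positive constants $c$ and $C$ may depend on $m,G,q,\mu$, the basis, the ball and, where they occur, $\mathcal A$ and $\kappa$. They do not depend on $n$, $j$, $J_0$ or $f$. We write $[X]=(E|X|^q)^{1/q}$, and define $J_2$ by $2^{J_2}\le n^{1/(2s+1)}<2^{J_2+1}$. Both $2^{-J_2s}$ and $2^{J_2/2}n^{-1/2}$ are of order $\varepsilon_n(s)$.

**Proof of Lemma 4.1.** Fix $v$ and let $\xi=\mathbf 1_{\{\delta=v\}}\sum_kx_k\psi_{j,k}(T)$. Orthonormality gives $E\xi^2\le G\|x\|_2^2$, and (3.1) gives $|\xi|\le C\sqrt n\|x\|_2$. Hence $E|\xi|^\mu\le Cn^{\mu/2-1}\|x\|_2^\mu$. By the Rosenthal inequality (see the appendix), the centered mean of $n$ copies of $\xi$ has $\mu$th absolute moment at most $Cn^{-\mu/2}\|x\|_2^\mu$. Summing over $v$ proves the first bound. The second follows by taking the coordinate vectors for $x$ and summing. ∎

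**Proof of Lemma 4.2.** By Cramer's rule and maximality of the volume, each row of a family is a combination of the rows of a spanner with coefficients in $[-1,1]$. The row in position $i$ was still present when each of the first $\lceil i/m\rceil$ spanners was chosen. Each of these disjoint spanners therefore contains a row $k$ with $|(Ya)_k|\ge|(Ya)_{\pi(i)}|/m$. This proves (4.1).

Let $x=\Theta a$, so that $|(Ya)_k-x_k|\le z_k$. Averaging over the $i$ largest absolute entries of $Ya$ and using Hölder's inequality, we get
$$(Ya)^*_i\le i^{-1/p}\|x\|_p+i^{-1/\mu}\|z\|_\mu\qquad\text{for any }p,\mu\in[1,\infty].\tag{6.1}$$
Put $\lambda=\ell^{-1/p}\|x\|_p+\ell^{-1/\mu}\|z\|_\mu$, which we may assume positive. On the first $\ell$ positions, the error has $\ell_q$ norm at most $\ell^{1/q-1/\mu}\|z\|_\mu\le\ell^{1/q}\lambda$.

At any other index $k$, (4.1) and (6.1) give $|(Ya)_k|\le m^2\lambda$, so that $|x_k|\le m^2\lambda+z_k$. Considering separately $z_k\le\lambda$ and $z_k>\lambda$, we obtain
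$$|x_k|^q\le C\left(\lambda^{q-p}|x_k|^p+\lambda^{q-\mu}z_k^\mu\right).$$
Since $\|x\|_p^p\le\ell\lambda^p$ and $\|z\|_\mu^\mu\le\ell\lambda^\mu$, these terms sum to at most $C\ell\lambda^q$. This proves (4.2). ∎

**Proof of Lemma 4.3.** If $mK\ge N$, the result follows from $\|\Theta a\|_q\le(mK)^{1/q}\|\Theta a\|_\infty$. Let $mK<N$.

Every row of $Y^{(K)}$ is a combination of the copied rows with coefficients in $[-1,1]$. So, for $y$ in the column space, each of the $K$ copies contains an entry of absolute value at least $\|y\|_\infty/m$. This gives the first assertion.

The unchanged rows contribute at most $\|z\|_q$ to $\|\Theta a-Y^{(K)}a\|_q$. On the $mK$ overwritten rows, (4.1) and (6.1) give
$$|(Y^{(K)}a)_k|\le m(Ya)^*_K\le m\left(\|\Theta a\|_\infty+K^{-1/q}\|z\|_q\right).$$
The second assertion follows. ∎

**Proof of Lemma 4.4.** Maximality forces $\|e_i\|_q=1$. Replacing $e_i$ by $e_i+te_l$, $l\ne i$, preserves the volume, so maximality also forces $\|e_i+te_l\|_q^q\ge1$. Differentiating at $t=0$ gives $\langle e_i^\sharp,e_l\rangle=0$. As $\langle e_i^\sharp,e_i\rangle=1$, the map $P_V$ is a projection onto $V$. Hölder's inequality gives $|\langle e_i^\sharp,x\rangle|\le\|x\|_q$. Finally,
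$$\|e_i^\sharp\|_2^2=\sum_k|e_{i,k}|^{2q-2}\le\|e_i\|_\infty^{q-2}.\qquad ∎$$

**Proof of Theorems 5.1 and 5.2.** For both estimators, $\hat\Theta_j=Q_jY_j'$ for $j\ge\tau$, where $Q_j$ is a projection depending only on the first half of the sample. Set $Q_j=0$ for $j>J_1$. Different blocks use disjoint coordinates, so $Q_j$ has norm at most $m$ on $\ell_q$. Hence $\|x-Q_jx\|_q\le(m+1)\|x-y\|_q$ for every $y$ in its range.

Write
$$(\hat\Theta_j-\Theta_j)a=(Q_j-\mathrm{Id})\Theta_ja+Q_j(Y_j'-\Theta_j)a.$$
By (3.1),
$$\sup_a\|\hat f_a-f_a\|_q\le C\Big(\|z_{\tau-1}\|_q+\sum_{j\ge\tau}\Delta_j+\sum_{j=\tau}^{J_1}W_j\Big),\tag{6.2}$$
where
$$\Delta_j=2^{j\gamma}\sup_a\ \inf_{y\in\operatorname{range}Q_j}\|\Theta_ja-y\|_q,\qquad W_j=2^{j\gamma}\sum_e\left|(e^\sharp)^\top(Y_j'-\Theta_j)\right|,$$
and $e$ runs over the Auerbach vectors used at level $j$. By Lemma 4.1, $[\|z_{\tau-1}\|_q]\le Cn^{-1/2}$.

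*Bounds for $W_j$.* Apply Lemma 4.1 conditionally on the first half of the sample. If $Q_j=Q_{j,b}$, Lemma 4.4 gives
$$[W_j]\le C(b+2)2^{j\gamma}n^{-1/2}.$$
If $Q_j=P_{V_j}$, Lemmas 4.3 and 4.4 give $\|e^\sharp\|_2\le CK_j^{-\gamma}$, so that
$$[W_j]\le Cn^{-1/2}2^{J_0\gamma}(1+j-J_0)^{-2}.$$
For $\hat f^S$ we have $\gamma=0$, and $\sum_j[W_j]\le C(J_1+1)^2n^{-1/2}\le C\varepsilon_n(s)$. For $\hat f^F$ we have $\gamma>0$ and $b_j\le(J_0-j)^2$, so $\sum_j[W_j]\le Cn^{-1/2}2^{J_0\gamma}$.

*Bounds for $\Delta_j$.* The Besov condition gives $2^{j\gamma}\|\Theta_ja\|_p\le M2^{-js'}$. Taking $y=0$, we get at every level
$$\Delta_j\le M2^{-js}\quad\text{if }p\ge q,\qquad \Delta_j\le M2^{-js'}\quad\text{if }p<q.\tag{6.3}$$
If $Q_j=Q_{j,b}$, its range contains $Y_ja$, and therefore
$$[\Delta_j]\le2^{j\gamma}[\|z_j\|_q]\le C2^{j/2}n^{-1/2}.\tag{6.4}$$

Now let $Q_j=Q_{j,b}$, $p<q$ and $j>J_2$. Both theorems assume $p(2s+1)>q$, that is, $(q/2)(1/p-1/q)<s$. We can thus choose $\alpha>q/2$ and then $\mu>q$ such that
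$$\alpha(1/p-1/q)<s,\qquad\alpha(1/q-1/\mu)>1/2.$$
As in the compression scheme of Birgé and Massart (2000), we keep about $\rho=2^{j-\alpha(j-J_2)}$ coefficients. The two quantities
$$2^{-js'}\rho^{1/q-1/p}=2^{-js}\,2^{\alpha(j-J_2)(1/p-1/q)}$$
and
$$2^{j\gamma}\rho^{1/q-1/\mu}\,2^{j/\mu}n^{-1/2}=2^{j/2}n^{-1/2}\,2^{-\alpha(j-J_2)(1/q-1/\mu)}$$
are both at most $C\varepsilon_n(s)2^{-c(j-J_2)}$.

If $\rho<1$, then (6.3) bounds $\Delta_j$ by $M$ times the first quantity. Otherwise let $\ell$ be the largest power of two not exceeding $\min(\rho,2^b)$. Then $(Y_ja)^{[\ell]}$ is in the range of $Q_j$. Since $\rho\le2^j$, either $\ell>\rho/2$, or $\ell=2^b$ with $b<j$. Using (4.2) and Lemma 4.1, we obtain in all cases
$$[\Delta_j]\le C\varepsilon_n(s)2^{-c(j-J_2)}+C2^{-js'}2^{-b(1/p-1/q)}\mathbf 1_{\{b<j\}}.\tag{6.5}$$

*Conclusion for $\hat f^S$.* By (6.4), the levels $j\le J_2$ contribute at most $C\varepsilon_n(s)$ to $\sum_j[\Delta_j]$. If $p\ge2$, so do the remaining levels, by (6.3).

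If $p<2$, use (6.5) with $b=j$ for $J_2<j\le J_1$. For $j>J_1$, the bound $|f_a|\le G$ and (3.1) give $\|\Theta_ja\|_\infty\le C2^{-j/2}$. Hence
$$\|\Theta_ja\|_2^2\le\|\Theta_ja\|_p^p\|\Theta_ja\|_\infty^{2-p}\le C2^{-jsp}.$$
These levels contribute at most $Cn^{-sp/2}\le C\varepsilon_n(s)$, because $p(2s+1)>2$. With (6.2), this proves Theorem 5.1.

*Conclusion for $\hat f^F$.* By (6.4), the levels with $j<J_0$ and $j\le J_2$ contribute at most $C\varepsilon_n(s)$.

Suppose $p\ge q$. The levels $j>J_2$ are handled by (6.3). For $J_0\le j\le J_2$, Lemma 4.3 gives $[\Delta_j]\le C2^{j/2}n^{-1/2}+CK_j^{1/q}2^{-js'}$, and
$$K_j^{1/q}2^{-js'}\le C2^{-J_0s'}2^{-(j-J_0)(s-1/p)}(1+j-J_0)^{2/(q\gamma)}.$$
Since $s>1/p$, the total is at most $C(\varepsilon_n(s)+2^{-J_0s'})$.

Suppose $p<q$. By (6.3), the levels $j\ge J_0$ contribute at most $C2^{-J_0s'}$. By (6.5), the levels $J_2<j<J_0$ contribute at most
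$$C\varepsilon_n(s)+C2^{-J_0s'}\sum_{i\ge1}2^{is'-i^2(1/p-1/q)}\le C\left(\varepsilon_n(s)+2^{-J_0s'}\right).$$
With (6.2), this proves Theorem 5.2. ∎

In the lower bounds we call two laws *close* if their total variation distance is at most $1/2$. By Pinsker's inequality, the laws of $2n$ independent observations are close when the $\chi^2$ divergence for one observation is at most $1/(4n)$.

**Proof of (3.2).** Let $j=\max(J_2,\tau)$ and
$$f(t,v)=\frac1m+c_0n^{-1/2}a_v\sum_k\sigma_k\psi_{j,k}(t),\qquad\sigma_k\in\{0,1\}.$$
For small $c_0$ we have $f\in\mathcal F$ and $f_a\in\mathbf B^s_{p,r}(M)$, and changing one $\sigma_k$ gives close laws. On average over $\sigma$, each coefficient of $f_a$ at level $j$ is therefore estimated with mean absolute error at least $cn^{-1/2}$; this is Assouad's argument. The sum of these $2^j$ absolute errors is at most $2^{j/2}\|\tilde f_a-f_a\|_q$. ∎

**A pair of alternatives.** The remaining lower bounds use one construction. Let $a,u\in\mathbb S$ be orthogonal, let $0<\eta\le1$, and put $a'=(a-\eta u)/\sqrt{1+\eta^2}$. Let $w=A\sum_{k\in I}\psi_{j,k}$, where $j\ge\tau$, $A>0$ and $\|w\|_\infty\le1/(4m)$. Define
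$$f^0(t,v)=\frac1m+u_vw(t),\qquad f^1(t,v)=\frac1m+(u_v+\eta a_v)w(t).$$
Both belong to $\mathcal F$ and are at least $1/(2m)$. The functions $f^0_a$ and $f^1_{a'}$ are constant, and
$$\sum_v\frac{(f^1(t,v)-f^0(t,v))^2}{f^0(t,v)}\le2m\eta^2w(t)^2.\tag{6.6}$$

For $k\in I$, let $X_k\in\mathbb R^m$ have entries $\int\tilde f(t,v)\psi_{j,k}(t)dt$. Since $\eta u=a-\sqrt{1+\eta^2}\,a'$, we always have
$$A\le|u^\top X_k-A|+\eta^{-1}\left(|a^\top X_k|+\sqrt2\,|a'^\top X_k|\right).$$
If the laws of $X_k$ under $f^0$ and $f^1$ are close, their minimum has mass at least $1/2$. Integrating against it gives
$$\frac A2\le E_0|u^\top X_k-A|+\eta^{-1}\left(E_0|a^\top X_k|+\sqrt2\,E_1|a'^\top X_k|\right).\tag{6.7}$$
The three expectations are the mean absolute errors in the $(j,k)$ coefficients of $f^0_u$, $f^0_a$ and $f^1_{a'}$.

**Proof of Proposition 5.1.** Take $u=(1,\dots,1)/\sqrt m$ and $a=(1,-1,0,\dots,0)/\sqrt2$. Let $I$ be the whole level, and put
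$$A=c_02^{-j(s+1/2)},\qquad\eta=\min\left(1,\frac{c_1}{A\sqrt{nL}}\right).$$
For small $c_0$, we have $\|w\|_\infty\le1/(4m)$ and $f^0_u\in\mathbf H^s(M)$. The law of $T$ is the same under $f^0$ and $f^1$.

Fix $k$ and replace each observation outside the corresponding interval by a dummy symbol. By (6.6) and (3.1), the $\chi^2$ divergence for one such observation is at most
$$2m\eta^2\|w\|_\infty^2L2^{-j}\le C\eta^2A^2L\le1/(4n)$$
when $c_1$ is small. So (6.7) holds for every $k$. Summing over $k$ and using the Cauchy–Schwarz inequality, we get
$$\frac{c_0}22^{-js}\le R_n(\tilde f,\mathbf H^s(M))+3\eta^{-1}R_n(\tilde f,\mathcal C).$$
By the hypothesis, we can choose $2^j=n^{1/(2s+1)-o(1)}$ so that the first term on the right is at most $c_02^{-js}/4$. Then
$$R_n(\tilde f,\mathcal C)\ge c\min\left(2^{-js},\sqrt{2^j/(nL)}\right)\ge n^{-s/(2s+1)-o(1)}.\qquad ∎$$

**Proof of Theorem 5.3.** Write $R=R_n(\tilde f,\mathbf B^s_{p,r}(M))$ and $R_0=R_n(\tilde f,\mathcal C)$, so that $R_0\le R$.

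(i) Take $I=\{k\}$ and $A=c_02^{-j(s+1/2-1/p)}$. Since $s>1/p$, a small $c_0$ ensures that $\|w\|_\infty\le1/(4m)$ and that every sum $f^0_b$, $b\in\mathbb S$, belongs to the ball. Note that $A2^{j\gamma}=c_02^{-js'}$. By Hölder's inequality and (3.1),
$$\Big|\int h\,\psi_{j,k}\Big|\le C2^{-j\gamma}\|h\|_q.\tag{6.8}$$
If $\eta A\sqrt{8mn}\le1$, the two laws of the sample are close by (6.6). Then (6.7) and (6.8) give
$$cA2^{j\gamma}\le R+\eta^{-1}R_0.\tag{6.9}$$
When $A\sqrt{8mn}\ge1$, the choice $\eta=1/(A\sqrt{8mn})$ yields (5.2).

When $A\sqrt{8mn}<1$, compare $f^0$ with the uniform density $1/m$. The $\chi^2$ divergence is $mA^2$, so the laws are close. Integrating $A\le|u^\top X_k-A|+|u^\top X_k|$ against their minimum gives $R\ge cA2^{j\gamma}$, and (5.2) holds again.

(ii) Let $J_0$ be the smallest $j\in[\tau,J_1]$ with $n^{-1/2}2^{j\gamma}\ge R_0$, or $J_1$ if there is none. This choice does not depend on the ball. By (3.2), $\varepsilon_n(s)\le CR$, and so
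$$n^{-1/2}2^{J_0\gamma}\le C(n^{-1/2}+R_0)\le CR.$$
In view of Theorem 5.2, it remains to show that $2^{-J_0s'}\le CR$.

If $n^{-1/2}2^{J_0\gamma}\ge R_0$, apply (5.2) at $j=J_0+i$, where $i$ is a constant with $2^{-i\gamma}\le c/2$. This gives $R\ge(c/2)2^{-(J_0+i)s'}$.

Otherwise $J_0=J_1$. Under (5.1) we have $s'\ge s\min(1,p/q)\ge s/(2s+1)$; for $p<q$ this uses $s'-sp/q=(s-1/p)(1-p/q)$. Hence $2^{-J_1s'}\le C\varepsilon_n(s)\le CR$. ∎

**Proof of Theorem 5.4.** Put $\omega=\sqrt{2/q}\in(0,1)$. Then
$$s_0=\frac\omega2<s_q=\frac\omega{1-\omega},\qquad\nu=\frac1{(1+\omega)^2},\qquad\gamma=\frac{1-\omega^2}2.$$
Direct computation gives
$$(2s+1)\Big(s+\frac1q\Big)-\frac s\nu=2(s-s_0)^2,\qquad \frac12-\nu\gamma=\frac\omega{1+\omega}=\frac{s_q}{2s_q+1}.$$
Consequently,
$$n^{-\nu(s+1/q)}\le\varepsilon_n(s)\ \text{ with equality at }s=s_0,\qquad n^{-1/2+\nu\gamma}=\varepsilon_n(s_q).\tag{6.10}$$

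(i) Apply Theorem 5.2 with $p=r=\infty$ and use (6.10).

(ii) In this part the constants may also depend on the constant implicit in the hypothesis. Write $R=R_n(\tilde f,\mathbf H^{s_0}(M),\mathcal A)$ and $R_0=R_n(\tilde f,\mathcal C,\mathcal A)$.

First let $\mathcal A=\mathbb S$. Apply (5.2) with $j=\lfloor\nu\log_2(n/\Lambda)\rfloor$, where $\Lambda$ is a constant and $n$ is large. By (6.10), the first term of (5.2) is at most $C\Lambda^{-\nu(s_0+1/q)}$, which is below $c/2$ for large $\Lambda$. Hence $R_0\ge cn^{-1/2}2^{j\gamma}\ge c\,\varepsilon_n(s_q)$.

Now let $\mathcal A$ be any infinite set. It contains pairs of distinct vectors $a,a'$ at arbitrarily small angles. For such a pair, $a'=(a-\eta u)/\sqrt{1+\eta^2}$, where $\eta$ is the tangent of the angle and $u\perp a$ is a unit vector in the span of $\mathcal A$.

Expand $u$ in a fixed basis of this span chosen within $\mathcal A$. Its coefficients are bounded, so the density $f^0$ used for (6.9) satisfies $E_0\|\tilde f_u-f^0_u\|_q\le CR$. Thus (6.9) holds for the present $R$ and $R_0$, with $A=A_j=c_02^{-j(s_0+1/2)}$, whenever $\eta A_j\sqrt{8mn}\le1$.

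Let $n_j=\lceil\Lambda2^{j/\nu}\rceil$ and $t_j=A_j\sqrt{8mn_j}$. Then $t_j$ is of order $2^{j\omega(1+\omega)/2}$. For small $\eta$, take the largest $j$ with $\eta t_j\le1$. We have $\eta^{-1}\le Ct_j$, and $j\to\infty$ as $\eta\to0$. At $n=n_j$, (6.9) becomes
$$c\le2^{j(s_0+1/q)}R+Cn^{1/2}2^{-j\gamma}R_0,$$
with $c$ independent of $\Lambda$. Taking $\Lambda$ large as before, we get $R_0\ge c\,\varepsilon_n(s_q)$ for infinitely many $n$.

(iii) Let $a\in\mathcal A$ with $f_a\in\mathbf H^s(M)$, and let $\tau\le j\le J_1$. Since $\mathcal A$ has finitely many subsets, $\Pi_ja$ is a combination of elements of $\mathcal A_j$ with bounded coefficients. So $\|Y_j\Pi_ja\|_q\le C\lambda_j$, and
$$\|(\hat\Theta_j-\Theta_j)a\|_q\le\|z_j\|_q+C\lambda_j.\tag{6.11}$$
By (3.1) and Lemma 4.1, the levels with $M2^{-j(s+1/2)}>\kappa n^{-1/2}/2$ therefore contribute at most $C\varepsilon_n(s)$ to the risk.

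At the other levels, $\|\Theta_ja\|_q\le\lambda_j/2$. Put $U_j=\|(Y_j-\Theta_j)a\|_q$. If $U_j\le\lambda_j/2$, then $a\in\mathcal A_j$ and $\hat\Theta_ja=0$.

By duality, $U_j$ is the supremum of the centered empirical means of the functions $h=a_\delta\sum_kx_k\psi_{j,k}(T)$, where $x$ ranges over a countable dense subset of the unit ball of $\ell_{q/(q-1)}$. Such vectors have $\|x\|_2\le1$, so $Eh^2\le G$ and $|h|\le C\sqrt n$. Also $EU_j\le C2^{j/q}n^{-1/2}$. For large $\kappa$, the Talagrand inequality (see the appendix) with $t=2^{j/q}$ gives
$$P(U_j>\lambda_j/2)\le\exp(-2^{j/q}).$$
By (6.11) and the Cauchy–Schwarz inequality, such a level contributes at most
$$C2^{-js}+C2^{j/2}n^{-1/2}\exp(-2^{j/q}/2).$$
These levels satisfy $2^j\ge cn^{1/(2s+1)}$, so their total is at most $C\varepsilon_n(s)$. The level $\tau-1$ and the levels above $J_1$ contribute $C(n^{-1/2}+n^{-s})$. This proves (iii).

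Finally, (i) and (iii) give the sufficiency in the last assertion. If $\mathcal A$ is infinite and $S>s_q$, adaptation at $s_0$ and at $S$ contradicts (ii), because $\mathcal C\subset\mathbf H^S(M)$ and $\varepsilon_n(S)=o(\varepsilon_n(s_q))$. ∎

## Appendix

We recall the two probability inequalities used above.

**Lemma 6.1 (Rosenthal's inequality)** *Let $\mu\ge2$ and let $\xi_1,\dots,\xi_n$ be i.i.d. and centered. For a constant $C$ depending only on $\mu$,*
$$E\Big|\sum_{i=1}^n\xi_i\Big|^\mu\le C\left(nE|\xi_1|^\mu+(nE\xi_1^2)^{\mu/2}\right).$$

See Rosenthal (1970).

**Lemma 6.2 (Talagrand's inequality)** *Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $\mathcal H$ be a countable class of measurable functions with $|h|\le b$ and $Eh(\xi_1)^2\le\sigma^2$. Put*
$$U=\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^nh(\xi_i)-Eh(\xi_1)\Big|.$$
*For a universal constant $C$ and all $t>0$,*
$$P\left(U>C\left(EU+\sigma\sqrt{t/n}+bt/n\right)\right)\le e^{-t}.$$

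This form follows from Massart (2000).
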